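# On the PSPACE-Completeness of Inverse Static Output Feedback Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we exchange the data and the unknown in static output feedback stabilization. Given finitely many segments of gains in $\mathbb R^N$ that must stabilize, and finitely many gains that must not, we ask whether some strictly proper single-input plant, of any order, meets the specification. We prove that this problem is PSPACE-complete, even with one excluded gain and polynomially bounded rational data. The least order of a solution can be doubly exponential in $N$ for $O(N)$ segments, and is at most $2^{L2^{O(N)}}$ for every feasible instance of bit length $L$. The proofs rest on a geometric invariant that, for one excluded gain, determines the least order within a factor of two. The same conclusions hold for the robust rejection of one sinusoid by a strictly proper controller acting on a memoryless plant whose gain lies in a union of segments.

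## I. Introduction

Static output feedback stabilization (SOFS) asks for a constant gain that stabilizes a given linear plant. Its NP-hardness under interval constraints on the gain was proved in [5]. The unconstrained problem was recently shown to be NP-hard in [1], [2], strongly NP-hard in [3], and complete for the existential theory of the reals, $\exists\mathbb R$, in [4]. The reduction of Barkai and Shames [1] starts from the gains. It prescribes two intervals for each entry and one for a weighted sum, and then builds a single-input plant whose stabilizing gains approximately obey this prescription. A number of states linear in the number of gains suffices. This suggests an inverse problem: how hard is it to decide whether a prescription can be met at all, and how many states may it take?

Some obstructions are known. A scalar plant of order $n$ has at most $\lceil n/2\rceil$ intervals of stabilizing gains [6]. By the Edge Theorem [7], no single-input plant is stabilized along all edges of a polytope but not inside it. Problems with an unknown system of unrestricted order can also resist finite tests: simultaneous stabilizability of three plants is not rationally decidable [9]. None of these results says whether the inverse problem is decidable.

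We consider strictly proper single-input plants, and prescriptions consisting of a finite union $E$ of segments that must stabilize and a finite set $F$ that must not. The remaining gains are left free. We prove that this problem is PSPACE-complete, and hence strictly harder than SOFS unless $\exists\mathbb R=\mathrm{PSPACE}$. We also prove doubly exponential upper and lower bounds on the worst-case order. For example, one prescription with $15$ gains can be met, but only with more than $10^{36}$ states. These results also concern robust stability tests. It is PSPACE-complete to decide whether stability on given segments implies stability at a given point for all monic affine polynomial families, and such an implication can hold up to doubly exponential degree and still be false.

The proofs combine two ideas. First, a plant that is stabilized by $E$ but not by $K^*$ yields a chain of complex affine functions of the gain. The chain starts at $1$, ends at a function vanishing at $K^*$, and turns by less than a right angle at each step, at every point of $E$. Frequency separation converts any such chain back into a plant with two states per step. Second, for suitable $E$ these functions describe points moving in the plane among obstacles. Obstacles can make the points simulate a computation, or confine them to tracks so thin that each step of a chain makes almost no progress.

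Section II states the problems, Section III relates chains to plants, and Section IV introduces the planar configurations. Section V proves PSPACE-completeness. Section VI treats the order, with one estimate deferred to the appendix.

**Remark I.1 (Novelty).** To our knowledge, the complexity classification and the order bounds are new. Several ingredients are borrowed. The interconnection in Lemma III.3 is that of [2], also used in [4], and is a counterpart of the band-pass construction in [1]. Rapidly decreasing weights, as in Lemma III.2, are a classical device in robust stabilization; cf. [15]. The necessity of our path condition is a form of zero exclusion [8]. PSPACE-hardness of motion planning goes back to [13], and repeated squaring is used to force doubly exponential precision in geometry in [14]. ▽

## II. Problem statements and the path formulation

A polynomial is *Hurwitz* if its roots have negative real parts. Gains are row vectors $K=(k_1,\dots,k_N)\in\mathbb R^N$, and $\mathrm j=\sqrt{-1}$. A *plant* of order $n$ is a real triple $(A,B,C)$ of sizes $n\times n$, $n\times1$ and $N\times n$. The gain $K$ *stabilizes* it if
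$$P(s,K)=\det(sI-A-BKC)=D(s)+\sum_{i=1}^Nk_iN_i(s)$$
is Hurwitz.

A *form* is an affine map $\ell:\mathbb R^N\to\mathbb C$. A *family* is a monic polynomial in $s$ whose coefficients are forms. Thus $P$ is a real family of degree $n$. Conversely, every real family of degree $n$ comes from a plant of order $n$, namely the controllable canonical realization of $-(N_1,\dots,N_N)^{\mathsf T}/D$.

Throughout, $E\subset\mathbb R^N$ is nonempty and compact, and $F\subset\mathbb R^N$ is nonempty and finite. Let $\operatorname{ord}(E,F)$ be the least order of a plant that is stabilized by every gain in $E$ and by no gain in $F$. It is $\infty$ if there is no such plant.

**Definition II.1 (Inverse SOFS).** Given a finite union $E$ of closed segments with rational endpoints, and a finite set $F\subset\mathbb Q^N$, decide whether $\operatorname{ord}(E,F)<\infty$. Segments may reduce to points.

**Definition II.2 (3-SAT connectivity).** Given a formula in conjunctive normal form with $M$ variables and at most three literals per clause, and two satisfying assignments $a,b\in\{0,1\}^M$, decide whether $b$ can be reached from $a$ by changing one variable at a time while keeping the formula satisfied.

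This problem is PSPACE-complete [10, Sec. 3.3]. After negating variables, we may assume $a=0$. We use two further published results.

* **Edge Theorem** [7]. A polytope of real monic polynomials of fixed degree consists of Hurwitz polynomials if its edges do.
* **Semialgebraic connectivity** [11], [12]. Given a set defined by a quantifier-free formula in rational polynomials of bounded degree, and two rational points, one can decide in polynomial space whether a path in the set joins them.

By the first result, replacing a convex polygon in $E$ by its edges does not change which plants are stabilized by all of $E$. We may therefore build instances from polygons.

### A. Chains and paths

**Definition II.3 (Chain and depth).** An *$E$-chain* of length $r$ is a sequence of forms $\ell_0=1,\ell_1,\dots,\ell_r$ such that
$$\operatorname{Re}\bigl(\ell_i(K)\overline{\ell_{i-1}(K)}\bigr)>0\qquad(K\in E,\ 1\le i\le r).\tag{1}$$
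The *depth* $\operatorname{dep}(E,K^*)$ is the least length of an $E$-chain with $\ell_r(K^*)=0$, or $\infty$ if there is none.

Let $\Omega(E)$ be the set of forms without zeros on $E$.

**Lemma II.4 (Path formulation).** *The depth $\operatorname{dep}(E,K^*)$ is finite if and only if a continuous path in $\Omega(E)$ joins the form $1$ to a form vanishing at $K^*$.*

*Proof.* By (1), the segment between consecutive forms of a chain lies in $\Omega(E)$. Conversely, the forms along a path are bounded away from zero on $E$, by compactness. A fine enough subdivision gives $|\ell_i-\ell_{i-1}|<|\ell_{i-1}|$ on $E$, which implies (1). ∎

## III. Building blocks and the least order

### A. From a plant to a chain

Positivity of the coefficients of a real Hurwitz polynomial has the following complex counterpart.

**Lemma III.1 (Coefficient phases).** *If $\sum_{i=0}^nc_is^{n-i}$ is a complex Hurwitz polynomial with $c_0=1$, then $\operatorname{Re}(c_i\overline{c_{i-1}})>0$ for $1\le i\le n$.*

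*Proof.* Let $q$ be its derivative of order $n-i$. By the Gauss–Lucas theorem, the roots $s_1,\dots,s_i$ of $q$ have negative real parts. Hence $q(0)\neq0$, and
$$(n-i+1)\frac{c_{i-1}}{c_i}=\frac{q'(0)}{q(0)}=-\sum_{l=1}^i\frac1{s_l}$$
has positive real part. ∎

### B. The prototype of a chain

**Lemma III.2 (Prototype).** *Let $\ell_0,\dots,\ell_r$ be an $E$-chain. For all small $\epsilon>0$, the family*
$$p(s,K)=\sum_{l=0}^r\epsilon^{l(l-1)/2}\ell_l(K)s^{r-l}$$
*is Hurwitz for every $K\in E$.*

*Proof.* By (1) and compactness, there is an open disk $\Delta$, with closure in the open left half-plane, that contains $-\ell_i(K)/\ell_{i-1}(K)$ for all $i$ and all $K\in E$.

Fix $i\in\{1,\dots,r\}$ and substitute $s=\epsilon^{i-1}\sigma$. The exponent of $\epsilon$ in term $l$ exceeds that in term $i$ by $(l-i)(l-i+1)/2$. This is zero for $l\in\{i-1,i\}$ and positive otherwise. After division by a power of $\epsilon$, the polynomial therefore converges to
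$$\sigma^{r-i}\bigl(\ell_{i-1}(K)\sigma+\ell_i(K)\bigr)$$
uniformly on $\overline\Delta\times E$. Rouché's theorem gives one root of $p$ in $\epsilon^{i-1}\Delta$. For small $\epsilon$ these $r$ disks are disjoint, so they contain all the roots. ∎

### C. The plant family

Let $p_1,\dots,p_f$ be complex families of degrees $r_1,\dots,r_f$. Obtain $p_{-\nu}$ from $p_\nu$ by conjugating its coefficients. For $\nu\in\{\pm1,\dots,\pm f\}$, put $D_\nu(s)=p_\nu(s,0)$ and $H_\nu=p_\nu/D_\nu-1$. Each $H_\nu$ is linear in $K$ and strictly proper in $s$. Consequently,
$$P_\omega(s,K)=\Bigl(1+\sum_\nu H_\nu(s-\mathrm j\nu\omega,K)\Bigr)\prod_\nu D_\nu(s-\mathrm j\nu\omega)\tag{2}$$
is a real family of degree $2(r_1+\dots+r_f)$.

**Lemma III.3 (Frequency separation).** *Suppose that every $p_\nu$ is Hurwitz on $E$, and that for each $K\in F$ some $p_\nu(\cdot,K)$ has a root with positive real part. For all large $\omega$, the family $P_\omega$ is Hurwitz on $E$ and is not Hurwitz at any point of $F$. The conclusion on $E$ needs only the hypothesis on $E$.*

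*Proof.* We have
$$\frac{P_\omega(\sigma+\mathrm j\nu\omega,K)}{\prod_{\mu\ne\nu}D_\mu(\sigma+\mathrm j(\nu-\mu)\omega)}
=p_\nu(\sigma,K)+D_\nu(\sigma)\sum_{\mu\ne\nu}H_\mu(\sigma+\mathrm j(\nu-\mu)\omega,K).$$
On bounded sets of $(\sigma,K)$, the denominator has no zeros for large $\omega$, and the right side converges uniformly to $p_\nu$.

Choose an open disk $\Delta$ in the left half-plane that contains the roots of all $p_\nu(\cdot,K)$ with $K\in E$. By Rouché's theorem, $P_\omega(\cdot,K)$ has $r_{|\nu|}$ roots in $\Delta+\mathrm j\nu\omega$. These disks are disjoint for large $\omega$ and account for all its roots. For $K\in F$, apply Rouché's theorem on a small circle around a right half-plane root of the appropriate $p_\nu$. ∎

**Theorem III.4 (Order and depth).** *For every nonempty compact $E$ and nonempty finite $F$,*
$$\max_{K^*\in F}\operatorname{dep}(E,K^*)\le\operatorname{ord}(E,F)\le2\sum_{K^*\in F}\operatorname{dep}(E,K^*).$$

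*Proof.* Let $P$ be a family of degree $n$ that is Hurwitz on $E$, and let $P(s_0,K^*)=0$ with $\operatorname{Re}s_0\ge0$. Then $P(s+s_0,K)=\sum_i\ell_i(K)s^{n-i}$ is also Hurwitz on $E$. By Lemma III.1 its coefficients form an $E$-chain, and $\ell_n(K^*)=0$. This proves the lower bound.

For each $K^*\in F$, apply Lemma III.2 to a shortest chain. The resulting family satisfies $p(0,K^*)=0$. For small $\tau>0$, the family $p(s-\tau,K)$ remains Hurwitz on $E$ and has the root $\tau$ at $K^*$. Lemma III.3 combines these families and gives the upper bound. ∎

**Remark III.5.** If a real affine function $\xi$ vanishes at $K^*$ and nowhere on $E$, then $1,\ 1+\mathrm j\xi,\ \mathrm j\xi$ is an $E$-chain, so four states suffice to exclude $K^*$. This applies when $E$ is finite and $K^*\notin E$. It also applies when $E$ satisfies the interval constraints of [1] and $K^*$ violates one of them. ▽

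## IV. Planar configurations

Let $N=m+2$ with $m\ge1$, and write gains as $(w,y)\in\mathbb R^2\times\mathbb R^m$. We identify $\mathbb R^2$ with $\mathbb C$, denote its coordinates by $\alpha,\beta$, and measure distances in the maximum norm $\|\cdot\|$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $e_0=0$.

Call a form *regular* if $w\mapsto\ell(w,0)$ is bijective. Its zero set is then the graph $w=\phi(y)$ of an affine map. Its *configuration* consists of the points
$$z_i=(\alpha_i,\beta_i)=\phi(e_i),\qquad 0\le i\le m.$$
Regularity is an open condition, and the configuration depends continuously on the form. Conversely, every configuration determines $\phi$, and hence the regular form $w-\phi(y)$.

If $\sum_ic_i=1$, then $\phi(\sum_ic_ie_i)=\sum_ic_iz_i$. We therefore say that $E$ *forbids* $\sum_ic_iz_i\in O$ if it contains $O\times\{\sum_ic_ie_i\}$. Conditions on a sum of two or three points are expressed in this way through their average.

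Our obstacles will lie in $[-R,R]^2\times\mathbb R^m$. Call a configuration *remote* if all $\beta_i$ equal one number of modulus greater than $R$. Then $w-\phi(y)$ has nonzero imaginary part on $E$, so the segment joining it to $1$ lies in $\Omega(E)$. By Lemma II.4, **the gain $(w^*,0)$ has finite depth if a remote configuration can be moved continuously to one with $z_0=w^*$ while its graph avoids $E$.**

For lower bounds we must also control irregular forms and distant points. Let $S$ be a triangle and $V$ the union of two of its sides. The associated *wall* is $\bigcup_{i=1}^mV\times[-e_i,e_i]$. A graph avoids the wall exactly when every segment $[2z_0-z_i,z_i]$ avoids $V$.

**Lemma IV.1 (A priori bound).** *Suppose that $\ell$ has no zero on the wall, and that $\ell(z_0,0)=0$ for some $z_0$ in the interior of $S$. Then $\ell$ is regular, and $\|z_i-z_0\|\le\operatorname{diam}S$ for all $i$.*

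*Proof.* Of two opposite rays from $z_0$, at least one leaves $S$ through $V$. An irregular form would vanish on a line through $z_0$ in the plane $y=0$, and hence on the wall. So $\ell$ is regular. The segment $[2z_0-z_i,z_i]$ has midpoint $z_0$ and avoids $V$, so one of its endpoints lies in $S$. ∎

## V. The reduction

Fix an instance of 3-SAT connectivity with $M\ge1$ variables, initial assignment $0$ and final assignment $b$. Delete tautological clauses and take $m=M$.

Variable $i$ will be represented by $z_i$ sliding along a segment. The point $z_0$ acts as a key. It can enter the last part of its track only when the variables equal $0$, and can reach the end only when they equal $b$. In between, it prevents the other points from leaving their segments.

### A. Parameter choice

Set
$$\sigma=\frac1{4M},\quad\rho=\frac1{30M^2},\quad\eta=\frac1{360M^4},\quad\Lambda=2M+13,\quad R=5\Lambda.$$
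Let $v_0=(1,0)$ and $v_i=(i,1)$ for $1\le i\le M$. The entrance is the ray $\Gamma_e=\{0\}\times(-\infty,0]$, and the tracks are
$$\begin{gathered}
\Gamma_0=\Gamma_e\cup[0,3]v_0,\qquad \Gamma_i=\Gamma_e\cup[0,1]v_i,\\
\Gamma_{0i}=\Gamma_e\cup[0,2]v_0\cup\bigl(2v_0+[0,1]v_i\bigr)\cup\bigl([2,3]v_0+b_iv_i\bigr).
\end{gathered}$$
For a track $\Gamma$, let $O(\Gamma)$ be the set of points of $[-R,R]^2$ at distance at least $\eta$ from $\Gamma$.

**Definition V.1 (The instance).** Let $K^*=(3v_0,0)$, and let $E$ be the union of the following sets.

(a) The wall of the triangle with vertices $(0,\Lambda)$ and $(\pm2\Lambda,-\Lambda)$, where $V$ consists of the two sides through $(0,\Lambda)$.

(b) The sets forbidding $z_0\in O(\Gamma_0)$, $z_i\in O(\Gamma_i)$ and $z_0+z_i\in O(\Gamma_{0i})$, for $1\le i\le M$.

(c) The sets forbidding $z_i+z_l\in[\rho,1-\rho]v_i+[\rho,1-\rho]v_l$, for $1\le i<l\le M$.

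(d) For each clause, with variable set $J$ and falsifying assignment $f\in\{0,1\}^J$, the set forbidding $\bigl\|\sum_{i\in J}(z_i-f_iv_i)\bigr\|\le\sigma$.

### B. Correctness

**Proposition V.2 (Sufficiency).** *If $b$ is reachable from $0$, then $\operatorname{dep}(E,K^*)<\infty$.*

*Proof.* Start with all points at $(0,-R-1)$ and proceed in four stages.

1. Move all points together along $\Gamma_e$ to the origin.
2. Move $z_0$ to $2v_0$.
3. Put $z_i=x_iv_i$ for $i\ge1$, and move $x$ from $0$ to $b$ along edges of $[0,1]^M$ whose endpoints satisfy the formula.
4. Move $z_0$ to $3v_0$.

The set $V$ lies on $\beta+|\alpha|=\Lambda$. The segments $[2z_0-z_i,z_i]$ lie in $\Gamma_e$ during stage 1, and in $\|z\|\le M+6$ afterwards. Thus (a) is avoided. The tracks were defined so that (b) is avoided.

The sets forbidden in (c) and (d) lie in $\beta>0$; for (d), note that $f\ne0$ because $0$ satisfies the formula. Hence they are avoided in stage 1. Afterwards $z_i=x_iv_i$, with at most one noninteger $x_i$. Since $v_i$ and $v_l$ are linearly independent, (c) is avoided.

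Finally, suppose that $\|\sum_{i\in J}(x_i-f_i)v_i\|\le\sigma$ for some clause. The second coordinate shows that a noninteger $x_i$ with $i\in J$ is within $\sigma$ of $0$ or $1$. Round $x$ to a nearest vertex $a$, which satisfies the formula. The integer vector $\sum_{i\in J}(a_i-f_i)v_i$ has norm at most $(M+1)\sigma<1$, so it vanishes. The subsets of $J$ indicated by $a$ and $f$ therefore have equal cardinalities and equal sums. As $|J|\le3$, they coincide. Then $a$ falsifies the clause, a contradiction. ∎

**Proposition V.3 (Necessity).** *If $\operatorname{dep}(E,K^*)<\infty$, then $b$ is reachable from $0$.*

*Proof.* Take a path $\ell_t$ in $\Omega(E)$, $0\le t\le1$, with $\ell_0=1$ and $\ell_1(K^*)=0$. Let $T=[1,3+\eta]\times[-\eta,\eta]$. The times at which $\ell_t(\cdot,0)$ has a zero in $T$ form a closed set containing $1$ but not $0$. Let $[t_*,1]$ be its component containing $1$.

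On $[t_*,1]$, Lemma IV.1 shows that $\ell_t$ is regular and that $z_0$, $z_i$ and $z_0+z_i$ have norms at most $4\Lambda+8\le R$. By (b), they are at distance less than $\eta$ from their tracks. By the choice of $t_*$, the point $z_0(t_*)$ lies on the boundary of $T$. Three sides of $T$ lie in $O(\Gamma_0)$, so $\alpha_0(t_*)=1$.

*The variables stay near their segments.* Let $x_i$ be the point of $[0,1]$ nearest to $\beta_i$. We claim that on $[t_*,1]$,
$$\|z_i-x_iv_i\|\le2M\eta.\tag{3}$$
If $\|z_i-uv_i\|<\eta$ with $u\in[0,1]$, then $|x_i-u|<\eta$, and (3) follows. Otherwise $z_i$ is near $\Gamma_e$, so $|\alpha_i|<\eta$ and $\beta_i<\eta$. Since $\alpha_0+\alpha_i>1-\eta$, the sum $z_0+z_i$ is not near $\Gamma_e$. The rest of $\Gamma_{0i}$ lies in $\beta\ge0$, and therefore $\beta_i>-2\eta$. Together with $0\le x_i<\eta$, this gives (3).

*The endpoints are correct.* Put $u=1$ at time $t_*$ and $u=3$ at time $1$. In both cases $\|z_0-uv_0\|\le\eta$. Thus $uv_0+x_iv_i$ is within $4M\eta$ of a point $u'v_0+x'v_i$ of $\Gamma_{0i}\setminus\Gamma_e$. Comparing coordinates gives
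$$|x'-x_i|\le4M\eta<2\rho,\qquad|u'-u|\le8M^2\eta<1.$$
On this part of the track, $u'<2$ forces $x'=0$, and $u'>2$ forces $x'=b_i$. For a vertex $a$ of the cube, write $B_a=\{x\in[0,1]^M:\|x-a\|<2\rho\}$. We have shown that $x(t_*)\in B_0$ and $x(1)\in B_b$.

*Only one variable changes at a time.* By (3), the coordinates of $z_i+z_l$ in the basis $(v_i,v_l)$ differ from $(x_i,x_l)$ by at most $4M(M+1)\eta<\rho$. Hence (c) allows at most one coordinate of $x$ in $[2\rho,1-2\rho]$.

*No clause is violated.* If $x\in B_a$ and $a$ falsifies a clause, then
$$\Bigl\|\sum_{i\in J}(z_i-f_iv_i)\Bigr\|\le3(2M\rho+2M\eta)<\sigma,$$
contrary to (d).

To finish, associate with each edge of the cube a relatively open *tube*. It consists of the points of the cube that differ by less than $2\rho$ from the edge in each coordinate fixed on that edge. The path $x(t)$ lies in the union of the tubes. Divide $[t_*,1]$ into finitely many closed intervals, each mapped into one tube. Two distinct tubes can meet only in $B_a$, where $a$ is a common endpoint of their edges. Whenever the path visits $B_a$, the assignment $a$ satisfies the formula. The changes of tube therefore give a walk from $0$ to $b$ through satisfying assignments. ∎

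**Theorem V.4 (PSPACE-completeness).** *Inverse SOFS is PSPACE-complete. It remains so when $|F|=1$ and all numerators and denominators in the input are bounded by a fixed polynomial in $N$.*

*Proof.* By Theorem III.4 and Propositions V.2 and V.3, $\operatorname{ord}(E,\{K^*\})$ is finite exactly when $b$ is reachable from $0$. The $\eta$-neighborhood of a track is a union of at most four open convex sets with at most six sides each. Hence $O(\Gamma)$ is a union of boundedly many convex polygons. Every vertex coordinate in Definition V.1 results from a bounded number of arithmetic operations on integers of size $O(M)$. Replacing polygons by their edges gives a polynomial-time reduction with the stated restrictions.

For membership, Theorem III.4 lets us treat each $K^*\in F$ separately. A form vanishes somewhere on a segment $[K,K']$ exactly when
$$\ell(K)\overline{\ell(K')}\in(-\infty,0].\tag{4}$$
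Thus $\Omega(E)\subset\mathbb R^{2N+2}$ has a quantifier-free description of polynomial size and degree two. So does
$$X=\bigl(\Omega(E)\times\{0\}\bigr)\cup\bigl(\{\ell:\ell(K^*)=0\}\times(0,1]\bigr).$$
A path as in Lemma II.4 extends to a path in $X$ from $(1,0)$ to $(0,1)$. Conversely, stop such a path in $X$ at the infimum of the times when its last coordinate is positive. Up to and including that time its forms lie in $\Omega(E)$, and the last one vanishes at $K^*$ by continuity. The problem thus reduces to $|F|$ semialgebraic connectivity tests. ∎

## VI. The worst-case order

We now build tracks of doubly exponentially small width and show that a chain needs correspondingly many steps to traverse them.

### A. Parameter choice

Let $q\ge1$, $M=2q$ and $m=M+1$, so that $N=2q+3$. Write
$$z_+=z_{M+1},\qquad z_-=2z_0-z_{M+1},\qquad\gamma=\beta-\alpha,\qquad\varepsilon=\tfrac18\,4^{-2^q}.$$
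Subscripts on $\alpha,\beta,\gamma$ refer to the corresponding points. To *impose* a strict linear inequality on an affine combination of the points means to forbid the part of $[-4,4]^2$ where it fails.

**Definition VI.1 (The instance).** Let $K^*=((2^{-7},2^{-7}),0)$, and let $E$ be the union of the following sets.

(a) The wall of the triangle $S$ with vertices $(0,0),(1,0),(0,1)$, where $V$ consists of the two sides through the origin.

(b) The sets imposing that both coordinates of $z_i$ and of $2z_{i-1}-z_i$ are positive, for $1\le i\le M$.

(c) For odd $i\le M$, the parallelogram
$$\bigl\{\bigl((\lambda,u),\,(1+\lambda)e_i-\lambda e_{i-1}\bigr):0\le\lambda\le1,\ 0\le u\le4\bigr\},$$
and for even $i$ with $2\le i\le M$, the same set with $(u,\lambda)$ in place of $(\lambda,u)$.

(d) The sets imposing $\beta>0$ on $z_+$ and $2z_M-z_+$, imposing $\alpha>0$ on $z_-$ and $2z_M-z_-$, and imposing $\gamma>0$ on $(z_0+z_M)/2$ and $2z_M-z_0$.

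These are $O(N)$ polygons, with vertex coordinates in $\{0,\frac12,\pm1,2,\pm4\}$.

**Proposition VI.2 (Feasibility).** *For this instance, $\operatorname{dep}(E,K^*)<\infty$.*

*Proof.* Let $z_0=(\tau,\tau)$, with $\tau$ decreasing from $10$ to $2^{-7}$. Put $\theta(u)=\min\{u/3,1\}$, and for $1\le i\le M$ define
$$z_i=\begin{cases}(\alpha_{i-1},\ \theta(\alpha_{i-1})\beta_{i-1}),&i\text{ odd},\\(\theta(\beta_{i-1})\alpha_{i-1},\ \beta_{i-1}),&i\text{ even}.\end{cases}$$
For $\tau\ge3$ these points coincide. For $\tau<3$ all their coordinates are below $3$, and $\alpha_M=\alpha_{M-1}\beta_M/3$. In both cases $\alpha_M\le\beta_M$. Decrease $\alpha_M$ by $\frac12\min\{\alpha_M,1\}$, so that $\gamma_M>0$. Then set
$$z_+=(2\tau-\alpha_M,\ \beta_M),\qquad z_-=(\alpha_M,\ 2\tau-\beta_M).$$
This configuration is continuous in $\tau$ and is remote at $\tau=10$.

The coordinates of $z_0,\dots,z_M$ are positive and nonincreasing in the index, and $z_\pm$ have positive coordinates. Hence (a) and (b) are avoided. The inequalities in (d) follow by substitution.

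For odd $i$, we have $\alpha_i=\alpha_{i-1}$, so the graph can meet (c) only at $\lambda=\alpha_i\le1$. There its second coordinate is
$$(1+\lambda)\beta_i-\lambda\beta_{i-1}=\lambda\beta_{i-1}\Bigl(\frac{1+\lambda}3-1\Bigr)<0,$$
so (c) is avoided. Even indices are symmetric, and decreasing $\alpha_M$ preserves the inequality. ∎

### B. Thin tracks and short steps

Let $T=\{z\in S:\alpha+\beta\le2^{-5}\}$. Call a form in $\Omega(E)$ *inner* if it vanishes at a point of $T\times\{0\}$.

**Lemma VI.3 (Thin tracks).** *Every inner form is regular, and its configuration satisfies*
$$0<\beta_+<2\varepsilon,\qquad0<\alpha_-<2\varepsilon,\qquad-\varepsilon<\gamma_0<2\varepsilon.\tag{5}$$

*Proof.* The zero avoids $V$, so it lies in the interior of $S$. By Lemma IV.1, the form is regular and $\|z_i-z_0\|\le1$. All affine combinations used in Definition VI.1 therefore lie in $[-4,4]^2$, and all the imposed inequalities hold.

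Let $i$ be odd and $\alpha_i\le1/2$. The number $\lambda=\alpha_i/(1+\alpha_{i-1}-\alpha_i)$ lies in $(0,2\alpha_i]$ and equals the first coordinate of $(1+\lambda)z_i-\lambda z_{i-1}$. By (c), the second coordinate is negative. Thus $\beta_i<2\alpha_i\beta_{i-1}$. Likewise, $\alpha_i<2\beta_i\alpha_{i-1}$ if $i\ge2$ is even and $\beta_i\le1/2$.

Now let $i<M$ be even, with $\mu=\|z_i\|\le2^{-5}$. These inequalities and (b) give, in turn,
$$\alpha_{i+1}<2\mu,\qquad\beta_{i+1}<4\mu^2,\qquad\beta_{i+2}<8\mu^2,\qquad\alpha_{i+2}<32\mu^3\le\mu^2.$$
Hence $8\|z_{i+2}\|<(8\|z_i\|)^2$. Since $8\|z_0\|\le1/4$, induction yields $\|z_M\|\le\varepsilon$. Then (d) gives (5). ∎

For an inner form, put $h(\ell)=\alpha_0+\beta_0$.

**Lemma VI.4 (Short steps).** *Let $\ell'$ be inner with $h(\ell')+7\varepsilon<2^{-5}$, and suppose that $\operatorname{Re}(\ell\overline{\ell'})>0$ on $E$. Then $\ell$ is inner and $h(\ell)\le h(\ell')+7\varepsilon$.*

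*Proof.* For complex $\lambda$, put $\ell^\lambda=(1-\lambda)\ell'+\lambda\ell$. For $0\le t\le1$, let $\Delta_t\subset\mathbb C$ be the closed disk with diameter $[0,t]$. As $\lambda$ ranges over $\Delta_t$, the value $\ell^\lambda(K)$ fills the disk with diameter $[\ell'(K),\ell^t(K)]$. Therefore
$$\bigcup_{\lambda\in\Delta_t}\{K:\ell^\lambda(K)=0\}=\bigl\{K:\operatorname{Re}\bigl(\ell^t(K)\overline{\ell'(K)}\bigr)\le0\bigr\}.\tag{6}$$
Taking $t=1$ shows that all these forms belong to $\Omega(E)$.

Let $I$ be the set of $t\in[0,1]$ such that $\ell^\lambda$ is inner for every $\lambda\in\Delta_t$. It contains $0$, and it is closed because $T$ is compact.

Fix $t\in I$. All forms on the left of (6) are regular, so the section of (6) over each $y$ is nonempty and compact. By the right side, this section is a sublevel set of a polynomial of degree at most two in $w$, whose quadratic part does not depend on $y$. That part is positive definite, since otherwise the section would contain a ray. Hence all sections are translates of nonnegative multiples of one filled ellipse.

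The sections over $\pm e_{M+1}$ are the sets traced by $z_\pm$ as $\lambda$ ranges over $\Delta_t$. Let $X_\pm$ be their widths and $Y_\pm$ their heights. Their common shape and (5) give
$$X_+Y_-=Y_+X_-\le4\varepsilon^2.$$
Thus one of $\alpha_+$ and $\beta_-$ varies by at most $2\varepsilon$ on $\Delta_t$. Since
$$h=\alpha_++\alpha_-+\gamma_0=\beta_++\beta_--\gamma_0,$$
it follows from (5) that $h$ varies by at most $7\varepsilon$ there.

In particular, $h<2^{-5}$ on $\Delta_t$, so $z_0$ stays in the interior of $T$. By compactness, $I$ contains a neighborhood of $t$ in $[0,1]$. Therefore $I=[0,1]$, and the case $t=\lambda=1$ proves the lemma. ∎

**Theorem VI.5 (Doubly exponential order).**

*(a) For every odd $N\ge5$, there is a YES instance of Inverse SOFS with $O(N)$ segments, $|F|=1$, and coordinates in a fixed finite set, such that*
$$\operatorname{ord}(E,F)\ge\tfrac1{56}\,2^{2^{(N-1)/2}}.$$

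*(b) Every YES instance of bit length $L$ with $N$ gains satisfies $\operatorname{ord}(E,F)\le2^{L2^{O(N)}}$.*

*Proof.* The instance of Definition VI.1 is feasible by Proposition VI.2 and Theorem III.4. Let $\ell_0,\dots,\ell_r$ be an $E$-chain with $\ell_r(K^*)=0$. Then $\ell_r$ is inner and $h(\ell_r)=2^{-6}$. If $7\varepsilon r<2^{-6}$, repeated use of Lemma VI.4 shows that $\ell_0=1$ is inner, which is false. Hence $r\ge4^{2^q}/56$. Theorem III.4 and the passage from polygons to edges give (a).

Part (b) follows from Theorem III.4 and Lemma A.1 in the appendix. ∎

## VII. Concluding remarks

Theorems V.4 and VI.5 also apply to a controller design problem. Consider the memoryless plant $y=Ku+d$, with $N$ inputs, one output and an unknown constant gain $K\in E$. A *robust regulator* is a strictly proper controller $\dot x=Ax+By$, $u=Cx$ such that, for every $K\in E$, the closed loop is asymptotically stable and $y(t)\to0$ when $d(t)=\sin t$.

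**Corollary VII.1 (Robust regulation).** *For finite unions $E$ of rational segments, deciding whether a robust regulator exists is PSPACE-complete. The worst-case bounds of Theorem VI.5 hold for its least order.*

*Proof.* The closed-loop matrix is $A+BKC$, and the transfer function from $d$ to $y$ is $P(s,0)/P(s,K)$. Regulators thus correspond to real families that are Hurwitz on $E$ and satisfy $P(\mathrm j,0)=0$. Their order is at least $\operatorname{ord}(E,\{0\})$.

Conversely, a chain of length $r$ with $\ell_r(0)=0$ has a prototype with $p(0,0)=0$. Apply (2) with this one block. For large $\omega$, the result is Hurwitz on $E$ and satisfies $P_\omega(\mathrm j\omega,0)=0$. Hence $\omega^{-2r}P_\omega(\omega s,K)$ defines a regulator of order $2r$.

By Theorem III.4, the least regulator order lies between $\operatorname{ord}(E,\{0\})$ and twice that number. Translating the instances of Sections V and VI so that $K^*=0$ completes the proof. ∎

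We leave three questions open. The first is to recognize the polyhedral sets that are *exactly* the stabilizing set of a plant; our prescriptions leave the gains outside $E\cup F$ free. The second concerns several inputs, where the characteristic polynomial is no longer affine in the gain and chains need a replacement. The third is whether the factor two in Theorem III.4 is asymptotically sharp for one excluded gain. It arises only from the requirement of real coefficients: by Lemmas III.1 and III.2, the least degree of a complex family equals the depth.

## Appendix: An upper bound on the depth

We use the following consequence of quantifier elimination [16, Thm. 14.16]. Suppose that a finite subset of $\mathbb R$ is defined by an existential formula with $k$ quantified variables, whose polynomials have bounded degree and integer coefficients of at most $\tau$ bits. Then each element is a root of a nonzero integer polynomial with coefficients of at most $\tau2^{O(k)}$ bits. By Cauchy's bound, each nonzero element has modulus at least $2^{-\tau2^{O(k)}}$.

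**Lemma A.1.** *Let $E=\bigcup_i[K_i,K_i']$ and $K^*$ be rational data of total bit length $L$. If $\operatorname{dep}(E,K^*)$ is finite, then it is at most $2^{L2^{O(N)}}$.*

*Proof.* Give the forms the Euclidean norm of their coefficients. Let $\mathbb S\subset\mathbb R^{2N+2}$ be the unit sphere, and let $\mathbb S^*$ be the subsphere on which $\ell(K^*)=0$. Put
$$\xi_i=\ell(K_i)\overline{\ell(K_i')},\qquad g_i=(\operatorname{Im}\xi_i)^2+\max\{\operatorname{Re}\xi_i,0\}^2,\qquad g=\min_ig_i.$$
The function $g_i$ is the squared distance from $\xi_i$ to $(-\infty,0]$, and it is continuously differentiable. By (4), $\Omega(E)=\{g>0\}$. Also $g(1)=1$.

*Exceptional levels.* Fix one of the two spheres. Call $c$ *exceptional* if there are a point $\ell$ on it and a set $J$ of at most $2N+2$ indices such that $g_i(\ell)=c$ for $i\in J$, and some convex combination $\sum_{i\in J}\lambda_i\nabla g_i(\ell)$ of the tangential gradients vanishes.

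For fixed $J$, the triples $(\ell,\lambda,c)$ form a semialgebraic set. Along a smooth arc in this set,
$$\dot c=\sum_{i\in J}\lambda_i\langle\nabla g_i,\dot\ell\rangle=0.$$
Thus $c$ is constant on each of its finitely many components. Once $J$ and the signs of $\operatorname{Re}\xi_i$ for $i\in J$ are fixed, the conditions can be written with Lagrange multipliers using $O(N)$ variables, bounded degree and $O(L)$-bit integer coefficients. Hence some $c_0\in(0,1)$ with $c_0\ge2^{-L2^{O(N)}}$ lies below all positive exceptional values of both spheres.

*A path with clearance.* Let $0<c_1<c_0$, and consider a point of either sphere with $c_1\le g\le c_0$. By Carathéodory's theorem and separation, some tangent direction strictly increases every $g_i$ that attains the minimum there. A partition of unity gives a smooth vector field on the sphere with this property throughout $\{c_1\le g\le c_0\}$. By compactness, $g$ increases on that set at a rate bounded below. The flow therefore preserves $\{g\ge c_0\}$ and carries $\{g\ge c_1\}$ into it in finite time.

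Normalize a path from Lemma II.4 so that it lies in $\mathbb S$, and choose $c_1$ below the minimum of $g$ on it. Use the flow on $\mathbb S^*$ to extend it to an endpoint $\ell^*\in\mathbb S^*$ with $g(\ell^*)\ge c_0$. Then apply the flow on $\mathbb S$ to the whole path, and attach the trajectories of its two endpoints. This gives a path from $1$ to $\ell^*$ in $\mathbb S\cap\{g\ge c_0\}$.

*Counting steps.* Let $H=\max_{K\in E}\|(1,K)\|_2\le2^{O(L)}$. For $K=(1-t)K_i+tK_i'$ with $0\le t\le1/2$,
$$\xi_i=\frac{\ell(K)\overline{\ell(K_i')}-t|\ell(K_i')|^2}{1-t}.$$
Hence $\sqrt{g_i}\le2H|\ell(K)|$ on $\mathbb S$, and the case $t\ge1/2$ is symmetric. Every form on our path thus satisfies $|\ell|\ge\sqrt{c_0}/(2H)$ on $E$. Two such forms at distance less than $\delta=\sqrt{c_0}/(2H^2)$ satisfy $|\ell-\ell'|<|\ell|$ on $E$, and therefore satisfy (1).

Take a shortest sequence of forms on the path, from $1$ to $\ell^*$, with consecutive distances less than $\delta$. Its even-indexed terms are pairwise at distance at least $\delta$, so a volume comparison bounds their number by $(3/\delta)^{2N+2}$. The sequence is an $E$-chain of length at most $2(3/\delta)^{2N+2}\le2^{L2^{O(N)}}$. ∎
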